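# An Integral Test for the Price of a Baseline Performance Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We study control from a simulated Markov decision process (MDP) when the real return must be at least that of a baseline policy. Existing sub-optimality bounds scale with the *declared* error of the simulator, however accurate it turns out to be. We construct a policy that meets the baseline requirement exactly and whose bound scales with the *actual* error level, up to two terms that do not depend on the number of states or actions. The first grows as the square root of the horizon and is unavoidable. The second is the price of the guarantee. We determine how fast it can decay in the normalized safety margin $z$: a rate $\exp(-\varphi(cz))$ is attainable for some $c>0$ if and only if $\int_1^\infty\varphi(z)z^{-2}dz<\infty$.

## 1 Introduction

This paper asks how much return must be given up to guarantee that a policy designed in a simulator does no worse than the policy already in use. The question arises in recommendation, marketing and treatment planning, where a bad deployment is expensive. The guarantee rests on a declared bound $e$ on the simulator's error. Because this bound must be valid, it is usually generous, and existing methods pay for all of it.

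Let $H=1/(1-\gamma)$ be the horizon and $R$ the reward bound. Chow and Ghavamzadeh [1] posed the problem and gave a sub-optimality bound of order $\widehat\lambda RH^3\|e\|_\infty$, where $\widehat\lambda$ is a Lagrange multiplier. Chow, Petrik and Ghavamzadeh [2, Theorem 5] improved it to
$$2\gamma RH\,\mathcal E, \tag{1}$$
where $\mathcal E$ is the expected discounted sum of $e$ along a truly optimal policy. To our knowledge, (1) is the best published bound in this setting. An unknown baseline return is treated in [3], and the underlying simulation lemma is sharpened in [4]. All these bounds are governed by the declared error.

We replace (1) by
$$\theta^*\gamma s\,\mathcal E\;+\;C_0\sqrt{sRH}\;+\;G\exp\Big(-\varphi\Big(c\,\frac{\Delta G}{sRH}\Big)\Big). \tag{2}$$
The quantities in (2) are as follows.

- $\theta^*\in[0,1]$ is the unknown ratio of actual to declared error.
- $s\le 2RH$ bounds the spans of the robust value functions.
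- $\Delta$ is the margin by which the robust value exceeds the baseline return.
- $G$ is the extra return that a planner could certify if told $\theta^*$.

The main result is that (2) is attainable under an exact baseline guarantee if and only if $\int_1^\infty\varphi(z)z^{-2}dz<\infty$. Thus $\varphi(z)\asymp z/\log^2z$ is possible and $\varphi(z)\asymp z/\log z$ is not. When $G$ is of order $RH$, a margin of order $s\log H(\log\log H)^2$ already makes the last term negligible. Memory is essential: safe Markov policies can lose $\Omega(RH)$ on instances where (2) is $O(\sqrt{sRH})$.

We keep the assumptions of [1]: the real system is an MDP, and the rewards, the baseline return and a valid error bound are known. The feasibility test of [1] is replaced by the weaker robust test of [2]. The number $s$ is computed from the simulator. The improvement is substantial when $s\ll RH$, and we show that this restriction is necessary. A variant dispenses with both the error bound and the feasibility test, in exchange for a small tolerance and a condition on the baseline's value function.

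Our method builds on robust dynamic programming [5]. It is known that trading nominal against worst-case return can require memory [6], that robust constraints can be tracked by a budget variable [7], and that online learners are robustly optimal for average reward [8]. Single-stage decisions with guarantees at every error level appear in [9].

The construction also borrows from online learning. Earning a surplus before exploring is the principle of conservative exploration [10, 11], where the permitted shortfall grows linearly with time and the regret depends on the size of the problem. Ruin under a fixed budget is studied for finitely many bandit arms in [12]. We take from model selection [13] the idea of rejecting a hypothesis whose promised reward fails to arrive, and from noisy search [14] the use of a walk with backtracking. The lower bounds use the standard change of measure [15], in the spirit of [16]. The contributions here are the bound (2) and the integral test.

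Sections 2 and 3 give the notation and the problem. Section 4 introduces a family of robust MDPs, and Section 5 shows how to test their predictions. Section 6 presents the algorithm and proves it safe. Section 7 bounds its sub-optimality, Section 8 proves the converse, and Section 9 concludes.

## 2 Preliminaries

The real MDP has $n$ states $\mathcal X$, $m$ actions $\mathcal A$, known expected rewards $r(x,a)\in[-R,R]$, discount factor $\gamma\in(0,1)$, initial state $x^0$ and unknown kernel $P$. We are given a simulated kernel $\widehat P$ and a function $e:\mathcal X\times\mathcal A\to[0,2]$. A kernel $P$ is *admissible* if
$$\|P(\cdot|x,a)-\widehat P(\cdot|x,a)\|_1\le e(x,a)\qquad\text{for all }x,a.$$
The real kernel is admissible. Its *error level* $\theta^*\in[0,1]$ is the least $\theta\ge0$ for which these inequalities hold with $\theta e$ in place of $e$.

As in [1], $\Pi_H$ denotes the randomized history-dependent policies. For $\mu\in\Pi_H$ put
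$$J(\mu,P)=\mathbb E^\mu_P\sum_{t\ge0}\gamma^tr(x_t,a_t),\qquad \mathcal E(\mu)=\mathbb E^\mu_P\sum_{t\ge0}\gamma^te(x_t,a_t)\le 2H .$$
We write $u_+=\max\{u,0\}$ and $\operatorname{sp}(V)=\max V-\min V$. For distributions $p,p'$,
$$|(p-p')\cdot V|\le\tfrac12\|p-p'\|_1\operatorname{sp}(V). \tag{3}$$

## 3 Problem Formulation

Let $\mu_B$ be the baseline policy and $M_B=J(\mu_B,P)$ its known return. A policy is *safe* if its return is at least $M_B$ under every admissible kernel.

The comparator in [1] maximizes $J(\mu,\widehat P)$ subject to $J(\mu,P)\ge M_B$. We seek a safe policy $\widehat\mu$ together with a bound on $J(\mu,P)-J(\widehat\mu,P)$ for *every* $\mu\in\Pi_H$. This covers that comparator, and it also covers the loss studied in [2, 3],
$$\Phi(\widehat\mu,P)=\max_{\mu}J(\mu,P)-J(\widehat\mu,P).$$
The policy runs on a single trajectory, with no resets and no additional data.

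A *rate* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes on $[0,1]$. We call it *summable* if $\int_1^\infty\varphi(z)z^{-2}dz<\infty$. Splitting the integral into dyadic intervals shows that, for any $c>0$, this is equivalent to $\sum_{i\geq 0}2^{-i}\varphi(c2^i)<\infty$. For a summable rate let
$$A=\sum_{i\ge0}2^{-i}\big(3+\varphi(2^i)\big)\in[6,\infty).$$
One example is $\varphi(z)=(z-1)/(1+\log z)^2$ for $z\ge1$.

## 4 The Scaled Robust MDPs

For $\theta\in[0,1]$, let $U_\theta(x,a)$ be the set of distributions within $\ell_1$ distance $\theta e(x,a)$ of $\widehat P(\cdot|x,a)$. Define
$$T_\theta[V](x)=\max_{a}\Big\{r(x,a)+\gamma\min_{p\in U_\theta(x,a)}p\cdot V\Big\}.$$
This operator is monotone, satisfies $T_\theta[V+k]=T_\theta[V]+\gamma k$ for constants $k$, and is a $\gamma$-contraction [5]. Let $V_\theta$ be its fixed point and $\mu_\theta$ a deterministic greedy policy. The function $V_\theta$ is nonincreasing in $\theta$. For $\theta\ge\theta^*$,
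$$V_\theta(x)\le r(x,\mu_\theta(x))+\gamma P(\cdot|x,\mu_\theta(x))\cdot V_\theta . \tag{4}$$

The algorithm uses the grid $\Theta=\{0,1/K,\dots,1\}$ with $K=\lceil H\rceil$. Set
$$s=\max\Big\{2R,\ \max_{\theta\in\Theta}\operatorname{sp}(V_\theta)\Big\}\le 2RH .$$
For systems that mix uniformly, $s$ does not grow with $H$. For instance, suppose that any two rows of $\widehat P$ are within total variation $1-\kappa$ and that $e\le\kappa/2$. Then (3) gives $\operatorname{sp}(V_\theta)\le2R+(1-\kappa/2)\operatorname{sp}(V_\theta)$, so $s\le4R/\kappa$.

Let $\theta^+$ be the least grid point that is at least $\theta^*$.

**Lemma 1.**

(a) $V_{\theta^+}\le V_{\theta^*}\le V_{\theta^+}+s$.

(b) For every $\mu\in\Pi_H$ and every grid point $\theta\ge\theta^*$, we have $J(\mu,P)-V_\theta(x^0)\le\theta\gamma s\,\mathcal E(\mu)$.

*Proof.* (a) The first inequality is monotonicity. For the second, move any $p\in U_{\theta^+}(x,a)$ along the segment toward $\widehat P(\cdot|x,a)$. It reaches $U_{\theta^*}(x,a)$ within $\ell_1$ distance $(\theta^+-\theta^*)e(x,a)\le2/H$. By (3), $T_{\theta^*}[V_{\theta^+}]\le V_{\theta^+}+s/H$. Iterating $T_{\theta^*}$ proves the claim.

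(b) The set $U_\theta(x,a)$ contains $P(\cdot|x,a)$ and has diameter at most $2\theta e(x,a)$. By (3), for all $x,a$,
$$V_\theta(x)\ge r(x,a)+\gamma P(\cdot|x,a)\cdot V_\theta-\theta\gamma s\,e(x,a).$$
Evaluate this at $(x_t,a_t)$, multiply by $\gamma^t$, take expectations under $\mu$, and sum over $t$. ∎

The algorithm also needs a policy to retreat to. A *fallback* is a stationary policy $\mu_F$ together with a number $M_F\in[-RH,RH]$, such that the real value of $\mu_F$ is at least $M_F$ at $x^0$ and at least $M_F-s$ at every state. There are two natural choices.

- The **robust fallback** is $(\mu_1,V_1(x^0))$. By (4), it is a fallback under every admissible kernel.
- The **baseline fallback** is $(\mu_B,M_B)$. It is available when $\mu_B$ is stationary and its real value is known to be at least $M_B-s$ at every state.

Fix a fallback, and define
$$G=\big(V_{\theta^*}(x^0)-M_F\big)_+,\qquad g_F=\frac{\max\{M_F-s,\,-RH\}}{H},\qquad g_\theta=\frac{\min_xV_\theta(x)}{H}.$$
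The *excess* of a set of time steps is the sum of $\gamma^ty_t$ over that set, where $y_t=r(x_t,a_t)-g_F$. Its *length* is the sum of $\gamma^t$ over the set. If $Y$ is the excess of the whole trajectory, the return is $g_FH+\mathbb EY$. After a permanent switch to $\mu_F$, the remaining excess has nonnegative conditional expectation.

Finally, let $\bar u=g_0-g_F\le2R$ and $u^*=g_{\theta^+}-g_F\le\bar u$. The algorithm knows $\bar u$ but not $u^*$. Lemma 1(a) and the definition of $s$ give
$$V_{\theta^*}(x^0)\le g_FH+u^*H+2s,\qquad u^*H\le G+s,\qquad u^*H\ge G/2\ \text{ if }G\ge4s. \tag{5}$$

## 5 A Test of a Promised Reward

For a *target* $u\le\bar u$, let $\mu[u]=\mu_\theta$, where $\theta$ is the largest grid point with $g_\theta-g_F\ge u$. This is the most cautious policy in the family that promises excess $u$ per unit length. A target is *valid* if $u\le u^*$. In that case the selected $\theta$ is at least $\theta^+$, so (4) holds.

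The procedure $\mathrm{Trial}(u,\delta,b,\ell)$ starts at the current time $t_0$. At each time $t\ge t_0$ it does the following.

1. If $\sum_{k=t_0}^{t-1}\gamma^k\ge\ell$, it stops and *passes*.
2. Otherwise, if playing $\mu[u](x_t)$ would make $\sum_{k=t_0}^{t}\gamma^k(y_k-u+\delta)<-b$, it stops without playing and *fails*.
3. Otherwise it plays $\mu[u](x_t)$.

A trial may take no steps, and it may last forever. On every sample path, a trial of length $L$ satisfies
$$\text{excess}\ \ge\ (u-\delta)L-b,\qquad L\le\ell+1. \tag{6}$$

Put $v=4Rs$. The next lemma is a ruin inequality of Lundberg type.

**Lemma 2.** Suppose that $u$ is valid and $0<\delta\le2R$. Given the history at its start, the trial fails with probability at most $2\exp(-\delta b/v)$.

*Proof.* Let $\mu[u]=\mu_\theta$, and for the analysis continue this policy forever. Put $h=V_\theta-\min V_\theta\in[0,s]$ and $d_t=r(x_t,a_t)-g_\theta\le2R$. Inequality (4) becomes
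$$\gamma\,\mathbb E_th(x_{t+1})\ge h(x_t)-d_t,$$
where $\mathbb E_t$ conditions on the history at time $t$. Let $\lambda=\delta/v$, so that $\lambda s\le1/2$. Define
$$q_t=\lambda\gamma^th(x_t)\in[0,\lambda s],\qquad Z_t=(1-q_t)\exp\Big(-\lambda\sum_{k=t_0}^{t-1}\gamma^k(d_k+\delta)\Big).$$
We have
$$\frac{d_t}{1-q_t}=d_t+\frac{d_tq_t}{1-q_t}\le d_t+4R\lambda s=d_t+\delta .$$
Using $1+w\le\exp(w)$, it follows that
$$\mathbb E_t[1-q_{t+1}]\le1-q_t+\lambda\gamma^td_t\le(1-q_t)\exp\big(\lambda\gamma^t(d_t+\delta)\big).$$
Thus $Z$ is a positive supermartingale with $Z_{t_0}\le1$.

Since $g_\theta-g_F\ge u$, we have $d_k\le y_k-u$. A failure at time $t$ therefore forces $Z_{t+1}\ge\frac12\exp(\lambda b)$. The maximal inequality for nonnegative supermartingales completes the proof. ∎

## 6 Algorithm

The policy has two stages. Stage 2 locates $u^*$ accurately, but may lose up to an amount $W$ while doing so. Stage 1 risks only a small allowance $\Delta$ in order to earn $W$ first.

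Given $\Delta>0$ and a summable rate $\varphi$, the parameters of Stage 1 are
$$u_i=2^i\,\frac{4vA}{\Delta},\qquad \beta_i=\frac{2v}{u_i}\big(3+\varphi(2^i)\big)\qquad(i\ge0).$$
By the definition of $A$, we have $\sum_i\beta_i=\Delta/2$. The parameters of Stage 2 are
$$W=1320\sqrt{vH},\qquad\delta_j=2^j\sqrt{v/H},\qquad b_j=\frac{2(j+2)v}{\delta_j}\qquad(j\ge0),$$
together with $\ell_0=\infty$ and $\ell_j=b_j/\delta_j$ for $j\ge1$.

> **The policy $\widehat\mu$.**
>
> **Input:** a fallback, an allowance $\Delta\ge0$ and a summable rate $\varphi$.
>
> **Start.** If $\Delta\le2s$, follow $\mu_F$ forever. Otherwise go to Stage 1 if $\Delta/2<W$, and to Stage 2 if $\Delta/2\ge W$.
>
> **Stage 1.** For the indices $i\ge0$ with $u_i\le\bar u$, in decreasing order, run $\mathrm{Trial}(u_i,\,u_i/2,\,\beta_i,\,2W/u_i)$. At the first pass, go to Stage 2. If the list is exhausted, declare *ruin* and follow $\mu_F$ forever.
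>
> **Stage 2.** Set the *ceiling* $c\leftarrow\bar u$ and the *scale* $j\leftarrow0$. While $c\ge2\delta_0$, run $\mathrm{Trial}(c-\delta_j,\,\delta_j,\,b_j,\,\ell_j)$ and update as follows:
> - after a pass, set $j\leftarrow j-1$;
> - after a failure, set $c\leftarrow c-\delta_j$ and then $j\leftarrow j+1$.
>
> If the loop ends, follow $\mu_F$ forever.

The offline work consists of solving $K+1$ robust MDPs. The policy is deterministic and updates only a constant number of scalars.

Stage 2 runs a bounded number of trials, because every failure lowers $c$ by at least $\delta_0$ and passes never outnumber failures. Hence either the loop ends or its last trial lasts forever. Reaching scale $j$ lowers $c$ by at least $\delta_j-\delta_0$, so every trial that is run has $\delta_j\le\bar u\le2R$. Since $v\ge8R^2$, it also has $\ell_j\ge1$. Write $c_\infty$ for the final ceiling.

**Lemma 3.** Let $a=(c_\infty-2\delta_0)_+$. On every sample path, the sum of $\gamma^t(y_t-a)$ over all trials of Stage 2 is at least $-W$.

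*Proof.* Call the sum over one trial its *surplus*. Every trial has ceiling $c\ge a+2\delta_0$. By (6), a trial at scale $j$ with length $L$ has surplus at least
$$(c-a-2\delta_j)L-b_j. \tag{7}$$
This is always at least $-5b_j$. Indeed, for $j=0$ the first term is nonnegative, and for $j\ge1$ we have $L\le2\ell_j=2b_j/\delta_j$.

The scale performs a nearest-neighbor walk starting at $0$. Therefore failures at scale $j$ alternate with passes at scale $j+1$, starting with a failure. Pair each such pass with the latest preceding failure at scale $j$. This leaves at most one unpaired failure per scale and at most one unfinished trial.

Consider a pair at scales $(j,j+1)$ whose pass has ceiling $c'$. Its failure has ceiling at least $c'$. If $c'-a\ge10\delta_j$, then (7) bounds the two surpluses below by $-b_j$ and by
$$3\delta_{j+1}\ell_{j+1}-b_{j+1}=2b_{j+1}\ge b_j .$$
Such a pair has nonnegative total surplus.

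The remaining pairs at these scales have $c'\in[a,a+10\delta_j)$. Successive values of $c'$ differ by at least $\delta_j$, so there are at most ten of them. Each has surplus at least $-5b_j-5b_{j+1}\ge-10b_j$.

Adding the unpaired trials, the total surplus is at least $-110\sum_jb_j$. Since $\sum_jb_j=12\sqrt{vH}$, this bound equals $-W$. ∎

**Lemma 4.** If Stage 2 starts at time $\tau$, then
$$\mathbb E_\tau\sum_{t\ge\tau}\gamma^ty_t\ \ge\ (u^*-4\delta_0)_+\,\gamma^\tau H-W .$$

*Proof.* We first bound the undershoot $O=(u^*-c_\infty)_+$, which is a bounded random variable. Let $S_j$ count the trials at scale $j$ that have a valid target, and let $F_j$ count the failures among them. The initial ceiling is at least $u^*$, and a failure at an invalid target leaves the ceiling above $u^*$. Hence $O\le\sum_j\delta_jF_j$.

The valid trials at scale $j$ have ceilings in $[c_\infty,u^*+\delta_j]$. Returning to scale $j$ requires a failure at scale $j$ or $j-1$, so these ceilings differ by at least $\delta_j/2$. Thus $\delta_jS_j\le3\delta_j+2O$.

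By Lemma 2, each of these trials fails with conditional probability at most $2\exp(-2j-4)\le4^{-j}/8$. Therefore
$$\mathbb E_\tau O\le\sum_{j\ge0}\frac{4^{-j}}8\big(3\delta_j+2\,\mathbb E_\tau O\big)=\frac34\delta_0+\frac13\mathbb E_\tau O .$$
So $\mathbb E_\tau O\le2\delta_0$, and the quantity $a$ of Lemma 3 satisfies $\mathbb E_\tau a\ge(u^*-4\delta_0)_+$.

If the last trial lasts forever, the trials have total length $\gamma^\tau H$. If the loop ends, then $a=0$. In both cases Lemma 3 shows that their excess is at least $a\gamma^\tau H-W$. The fallback adds nonnegative expected excess. Taking expectations proves the lemma. ∎

**Lemma 5.** Suppose that Stage 1 is run with any $W\ge2R$, and let $L_1$ be the total length of its trials.

(a) Their excess is at least $-\Delta/2$. It is at least $W-\Delta/2$ if one of them passes.

(b) If $u^*\ge u_0$, then
$$u^*\,\mathbb EL_1\le24W,\qquad \mathbb P(\text{ruin})\le\exp\Big(-\varphi\Big(\frac{u^*}{2u_0}\Big)\Big).$$

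*Proof.* (a) By (6), trial $i$ has excess at least $-\beta_i$, and at least $W-\beta_i$ if it passes. Now use $\sum_i\beta_i=\Delta/2$.

(b) Choose $i^*$ with $u_{i^*}\le u^*<2u_{i^*}$. By Lemma 2, a trial with index $i\le i^*$ fails with conditional probability at most
$$2\exp(-3-\varphi(2^i))\le\tfrac14\exp(-\varphi(2^i)).$$
Ruin requires trial $i^*$ to fail, and $2^{i^*}>u^*/(2u_0)$. This proves the second inequality.

Let $I$ be the last index tried. Then $\mathbb P(I\le i^*-d)\le4^{-d}$ for $d\geq 0$. Since $u_i\le2R\le W$, (6) gives $L_1\le\sum_{i\ge I}3W/u_i=6W/u_I$. Finally,
$$\mathbb E[u^*/u_I]\le2\sum_{d\ge0}2^d4^{-d}=4,$$
which proves the first inequality. ∎

**Theorem 6 (Safety).** The policy satisfies $J(\widehat\mu,P)\ge M_F-\Delta$. In particular, with the robust fallback and $0\le\Delta\le V_1(x^0)-M_B$, it is safe.

*Proof.* For $\Delta\le2s$ this follows from the definition of a fallback. Otherwise, Lemmas 4 and 5(a) give
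$$\mathbb EY\ge-\min\{\Delta/2,\,W\}. \tag{8}$$
Since $g_FH\ge M_F-s$ and $s<\Delta/2$, the claim follows. ∎

## 7 Performance

We first bound the shortfall from the largest valid target.

**Lemma 7.** If $\Delta>2s$, then
$$u^*H-\mathbb EY\le27W+u^*_+H\exp\Big(-\varphi\Big(\frac{u^*_+}{2u_0}\Big)\Big).$$

*Proof.* If $u^*<u_0$, the exponential equals one and (8) suffices. Suppose that $u^*\ge u_0$. The left side equals $\mathbb E\sum_t\gamma^t(u^*-y_t)$, which we split into three parts.

- If Stage 1 is run, then $\Delta/2<W$. By Lemma 5, its trials contribute at most $u^*\mathbb EL_1+\Delta/2\le25W$.
- By Lemma 4, the times from the start of Stage 2 onward contribute at most $4\delta_0H+W\le2W$.
- The times after ruin contribute at most $u^*H\,\mathbb P(\text{ruin})$.

Lemma 5(b) bounds the last probability. ∎

Combining this with Lemma 1 gives the main bound.

**Theorem 8 (Performance).** There is an absolute constant $C_0$ with the following property. For every summable rate $\varphi$, every allowance $\Delta\ge0$, every admissible $P$ and every fallback, the policy $\widehat\mu$ satisfies
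$$V_{\theta^*}(x^0)-J(\widehat\mu,P)\le C_0\sqrt{sRH}+G\exp\Big(-\varphi\Big(\frac{z}{64A}\Big)\Big),\qquad z=\frac{\Delta G}{sRH}. \tag{9}$$
Moreover, for every $\mu\in\Pi_H$,
$$J(\mu,P)-J(\widehat\mu,P)\le\theta^*\gamma s\,\mathcal E(\mu)+C_0\sqrt{sRH}+G\exp\Big(-\varphi\Big(\frac{z}{64A}\Big)\Big). \tag{10}$$
With the robust fallback, the left side of (10) is also at most $\gamma s\,\mathcal E(\mu)+\Delta$.

*Proof.* Write $\rho=\exp(-\varphi(z/(64A)))$. We claim that
$$V_{\theta^*}(x^0)-J(\widehat\mu,P)\le27W+7s+G\rho. \tag{11}$$
If $\Delta\le2s$, the left side is at most $G$. Since $G\le2RH$, we also have $z\le4$ and $\rho=1$, so (11) holds.

Let $\Delta>2s$. By (5), the left side is at most $2s+u^*H-\mathbb EY$. If $G<4s$, the last term in Lemma 7 is at most $5s$. If $G\ge4s$, then (5) gives $u^*/(2u_0)\ge z/(64A)$, so that term is at most $s+G\rho$. This proves (11).

Next, apply Lemma 1(b) at $\theta^+\le\theta^*+1/H$ and use $V_{\theta^*}\ge V_{\theta^+}$. This gives
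$$J(\mu,P)-V_{\theta^*}(x^0)\le\theta^*\gamma s\,\mathcal E(\mu)+2s .$$
Since $W=2640\sqrt{sRH}$ and $s\le\sqrt{2sRH}$, both (9) and (10) follow. The final assertion follows from Theorem 6 and Lemma 1(b) at $\theta=1$. ∎

Inequality (9) compares $\widehat\mu$ with the optimal robust value of a planner who is told the error level. The final assertion shows that (1) need not be given up. Because $\mathcal E(\mu)\ge H\min e$, it implies (1) whenever $\Delta\le\gamma(2RH-s)H\min e$, and in particular at $\Delta=0$.

Take the example rate of Section 3, and suppose that $G\ge\kappa RH$ for a fixed $\kappa>0$. An allowance of order $\kappa^{-1}s\log H(\log\log H)^2$ then reduces the last term of (10) to $O(R)$.

With the baseline fallback, one may declare the trivial bound $e\equiv2$. Theorems 6 and 8 then need no information about the simulator's accuracy and no feasibility condition. They give $J(\widehat\mu,P)\ge M_B-\Delta$, and (10) holds with a first term of at most $\gamma sH\max_{x,a}\|P(\cdot|x,a)-\widehat P(\cdot|x,a)\|_1$.

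Stage 1 can also finance a learner that identifies the real MDP. This removes the error term from the bound, while the required allowance remains independent of $n$ and $m$. We use two published facts about an MDP with diameter at most $D$, rewards in $[0,1]$ and optimal average reward $g^*$.

- With probability at least $1-\alpha$, for all $T>1$, the first $T$ rewards of UCRL2 sum to at least $Tg^*-34Dn\sqrt{mT\log(T/\alpha)}$ [17, Theorem 2].
- The optimal bias function has span at most $D$ [18].

**Corollary 9.** Let $D\ge1$ and $f(T)=68RDn\sqrt{mT\log(3HT)}$, and use $W=f(H)$. Replace Stage 2 by UCRL2 with $\alpha=1/(3H)$, switching permanently to $\mu_F$ before the excess of that stage would fall below $-W$. Then Theorem 6 still holds. If $P$ has diameter at most $D$ and $G\ge4s$, then
$$\Phi(\widehat\mu,P)\le\frac{100RH}{G}\,W+2RH\exp\Big(-\varphi\Big(\frac z{64A}\Big)\Big).$$

*Proof.* The new stage has conditional expected excess at least $-W$, so the proof of Theorem 6 applies. If $\Delta\le2s$ or $u^*<u_0$, the exponential equals one and the bound is trivial. Assume that neither holds.

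Let $g^*$ be the optimal average reward under $P$. Averaging the value of $\mu_F$ over a stationary distribution of its chain shows that $g^*\ge g_F$. Summing the average-reward optimality inequality with discount weights gives $\max_\mu J(\mu,P)\le g^*H+2RD$.

With probability at least $1-\alpha$, the undiscounted regret of unstopped UCRL2 is at most $f(T)$ for all $T\ge1$. Each discounted partial sum of $g^*-r(x_t,a_t)$ is an average of undiscounted partial sums truncated at an independent geometric time of mean $H$. Since $f$ is increasing and concave, every discounted partial sum is then at most $f(H)=W$. On this event the switch never occurs.

Consequently,
$$g^*H-J(\widehat\mu,P)\le2R\,\mathbb EL_1+W+2RH\big(\alpha+\mathbb P(\text{ruin})\big),$$
where $L_1=0$ if Stage 1 is skipped. Lemma 5 and (5) bound the ruin probability and give $2R\,\mathbb EL_1\le96RHW/G$. Finally, $W+R+2RD\le2W\le4RHW/G$. ∎

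## 8 Necessity of the Bound

In this section we use the robust fallback and the full margin $\Delta=V_1(x^0)-M_B$. The symbol $\mathcal E$ refers to an optimal policy of the real MDP. One family of three-state instances gives all the lower bounds.

Fix $\gamma\ge1/2$ and $s\in[2R,2RH]$, and choose $q\in[0,1]$ with $s=2R/(1-\gamma+\gamma q)$. The states are $0,+,-$, with rewards $0,R,-R$, and $x^0=0$. From $+$ or $-$, every action returns to $0$ with probability $q$ and otherwise stays put. These transitions have $e=0$. An action at $0$ with *bias* $\xi$ leads to $\pm$ with probability $(1\pm\xi)/2$.

Let $N(a)$ be the expected discounted number of uses of action $a$ at state $0$. The visit times of $0$ do not depend on the actions or their biases. Hence $\sum_aN(a)=N:=H/(1+\gamma s/(2R))\ge1$, and the return is
$$\frac{\gamma s}2\sum_aN(a)\,\mathrm{bias}(a).$$
Put $U=\gamma sN/2\in[RH/3,RH]$. For $0\le\Delta\le U$, the actions at $0$ are:

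- the baseline action, with bias $-\Delta/U$ and $e=0$;
- a neutral action, with bias $0$ and $e=0$;
- *risky* actions $i=1,\dots,L$, with simulated biases $0<\alpha_1<\dots<\alpha_L$ and declared errors $e_i\in[2\alpha_i,1]$.

The Bellman equations give
$$V_\theta(\pm)-V_\theta(0)=\frac s{2R}\big(\pm R-(1-\gamma)V_\theta(0)\big).$$
Thus $+$ is a best state, $-$ is a worst state, and $\operatorname{sp}(V_\theta)=s$. A worst perturbation moves mass from $+$ to $-$, so
$$V_\theta(0)=U\max_i(\alpha_i-\theta e_i)_+ .$$
In particular $V_1(0)=0$ and $M_B=-\Delta$, so the margin is indeed $\Delta$.

For $0\le j\le L$, let $P^j$ give action $i$ the bias $\alpha_i$ when $i\le j$ and the bias $-\alpha_i$ when $i>j$. All these kernels are admissible and have the same baseline return. Also $P^L=\widehat P$.

**Lemma 10.** Let $\mu\in\Pi_H$ satisfy $J(\mu,P^0)\ge-\alpha_1U/2$, and let $n_i$ be the value of $N(i)$ under $\mu$ and $P^0$. Then, for $j\ge1$,
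$$\Phi(\mu,P^j)\ge\frac{\alpha_jU}4\exp(-6k_j),\qquad k_j=\sum_{i\le j}\alpha_i^2n_i .$$

*Proof.* Observe the states and actions up to an independent time $T$ with $\mathbb P(T\ge t)=\gamma^t$. Given a visit to $0$ by time $T$, the probability that it is the last such visit is a constant. This constant equals $1/N$, because there is exactly one last visit.

Let $f_j$ be the probability under $P^j$ that the last action taken at $0$ is risky. Then $f_j=\sum_{i=1}^LN(i)/N$, with $N(i)$ evaluated under $P^j$. The hypothesis gives $f_0\le1/2$. The largest bias under $P^j$ is $\alpha_j$, and the nonrisky actions have nonpositive bias. Hence $\Phi(\mu,P^j)\ge\alpha_jU(1-f_j)$.

By the chain rule and $\alpha_i\le1/2$, the relative entropy of the observation under $P^0$ with respect to $P^j$ is at most
$$\sum_{i\le j}n_i\alpha_i\log\frac{1+\alpha_i}{1-\alpha_i}\le3k_j .$$
By data processing, it is at least
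$$(1-f_0)\log\frac1{1-f_j}-\log2 .$$
Therefore $1-f_j\ge\frac14\exp(-6k_j)$. ∎

**Theorem 11 (Necessity).**

(a) Let $\varphi$ be a rate that is not summable, and let $C\ge1$ and $c>0$. There is an instance in which every safe policy $\mu\in\Pi_H$ violates
$$\Phi(\mu,P)\le C\Big(\theta^*s\,\mathcal E+\sqrt{sRH}+G\exp(-\varphi(cz))\Big) \tag{12}$$
for some admissible $P$ with baseline return $M_B$.

(b) For all $\gamma\ge1/2$, $s\in[2R,2RH]$ and $\Delta\in[0,RH/3]$, there is an instance with two admissible kernels, both having $\theta^*\mathcal E=0$, such that every policy has $\Phi\ge\sqrt{sRH}/125$ under one of them.

(c) For all such $\gamma$ and $s$, there is an instance with $\Delta\ge RH/12$ in which every safe Markov policy, and every safe mixture of Markov policies, has $\Phi(\mu,\widehat P)\ge RH/12$.

*Proof.* (a) Fix $s=2R$, and choose the remaining parameters in the following order.

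1. Choose $L$ with $\sum_{j=1}^L2^{-j}\varphi(c2^j/6)>48+\log(12C)$. This is possible because $\varphi$ is not summable.
2. Put $\eta=\frac18\exp(-\varphi(c2^L/6))$.
3. Put $\alpha_j=2^j\alpha$ and $e_j=2\alpha_j\eta^{1-j}$, with $\alpha>0$ small enough that $e_L\le1$. Put $\Delta=s/\alpha$.
4. Take $H\ge2$ large enough that $\Delta\le\alpha U$ and $\sqrt{sRH}\le8\eta\,\alpha U$.

Let $\mu$ be safe. Then $J(\mu,P^0)\ge-\Delta\ge-\alpha_1U/2$, so Lemma 10 applies. Safety also gives $\frac{\gamma s}2\sum_i\alpha_in_i\le s/\alpha$, and hence $\sum_i\alpha\alpha_in_i\le4$. Exchanging the order of summation,
$$\sum_{j=1}^L2^{-j}k_j\le2\sum_i\alpha\alpha_in_i\le8. \tag{13}$$

Under $P^j$, the error level is $\eta^j$ for $1\le j<L$ and zero for $j=L$. In both cases $\theta^*e_j\le2\eta\alpha_j$, and always playing action $j$ is optimal. It follows that
$$\theta^*s\,\mathcal E=\theta^*e_jsN\le8\eta\,\alpha_jU,\qquad \frac{\alpha_jU}2\le G\le\alpha_jU,\qquad z\ge\frac{2^j}6 .$$

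Suppose that (12) held under every $P^j$ with $j\ge1$. Each of the three terms in its parentheses is at most $\alpha_jU\exp(-\varphi(c2^j/6))$. Lemma 10 would then give
$$\varphi(c2^j/6)\le6k_j+\log(12C).$$
Multiplying by $2^{-j}$, summing, and using (13) contradicts the choice of $L$.

(b) Take $L=1$, $\alpha_1=1/(2\sqrt N)$ and $e_1=2\alpha_1$. Under $P^0$ the neutral action is optimal, so $\mathcal E=0$. Under $P^1$ we have $\theta^*=0$. Either $\Phi(\mu,P^0)>\alpha_1U/2$, or Lemma 10 applies with $k_1\le1/4$ and gives $\Phi(\mu,P^1)\ge\frac14\exp(-3/2)\,\alpha_1U$. Since
$$\alpha_1U=\tfrac12\sqrt{\gamma sU/2}\ge\tfrac12\sqrt{sRH/12},$$
both cases give the claim.

(c) Take $L=1$, $\alpha_1=1/2$, $e_1=1$ and $\Delta=U/4$. For a Markov policy, or a mixture of such policies, $N(1)$ is the same under $P^0$ and $P^1$. Safety under $P^0$ forces $N(1)\le N/2$. The return under $P^1=\widehat P$ is then at most $U/4$, whereas the optimum is $U/2$. ∎

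Theorems 6, 8 and 11(a) together prove the integral test. Part (b) shows that the term $\sqrt{sRH}$ is optimal up to a constant. In particular, when $s$ is of order $RH$, no policy can adapt to the error level at cost $o(RH)$. On the instance of part (c), Theorem 8 with $\varphi(z)=(\log z)_+$ gives a safe policy with loss $O(\sqrt{sRH})$ under $\widehat P$. The stationary policies searched in [1, 3] therefore cannot attain our bound.

## 9 Conclusions

We gave a policy that keeps an exact baseline guarantee while its sub-optimality scales with the actual error level of the simulator. Not knowing that level costs $\Theta(\sqrt{sRH})$ in the worst case. The guarantee itself costs a further term, whose attainable decay rates are exactly those that pass the integral test.

Several questions remain: 1) reducing the constants, which are large and which we have not optimized, 2) finding the price of safety when different regions of the state space have unrelated error levels, and 3) treating risk-sensitive baseline guarantees.

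## References

[1] Y. Chow and M. Ghavamzadeh. Constrained stochastic optimal control with a baseline performance guarantee. arXiv preprint, October 2014.

[2] Y. Chow, M. Petrik and M. Ghavamzadeh. Robust policy optimization with baseline guarantees. arXiv:1506.04514, 2015.

[3] M. Petrik, Y. Chow and M. Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret. arXiv:1607.03842, 2016.

[4] S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

[5] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

[6] H. Xu and S. Mannor. The robustness-performance tradeoff in Markov decision processes. *NIPS*, 2006.

[7] S. Ganguly and A. Ghosh. Provably efficient sample complexity for robust constrained MDP. arXiv:2511.07486, 2025.

[8] S. Wang and N. Si. Non-rectangular average-reward robust MDPs: Optimal policies and their transient values. arXiv:2603.00945, 2026.

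[9] J. Kurtz and B. P. G. van Parys. Globalized adversarial regret optimization: Robust decisions with uncalibrated predictions. arXiv:2603.25948, 2026.

[10] Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.

[11] E. Garcelon, M. Ghavamzadeh, A. Lazaric and M. Pirotta. Conservative exploration in reinforcement learning. *AISTATS*, 2020.

[12] C. Riou, J. Honda and M. Sugiyama. The survival bandit problem. *Transactions on Machine Learning Research*, 2024.

[13] A. Pacchiano, C. Dann, C. Gentile and P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.

[14] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

[15] A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2):377–399, 2019.

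[16] T. Lattimore. The Pareto regret frontier for bandits. *NIPS*, 2015.

[17] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

[18] P. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.
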